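# A staircase law for the distributed recovery of worst-case jointly sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network observe different $k$-sparse signals in $\mathbb R^n$ with a common support. Each node has its own Gaussian sensing matrix with $m=\lceil\alpha k\rceil$ rows, $\alpha>1$, and may broadcast $b$ bits. We ask how many nodes are needed to output a short list of indices that misses only a small amount of the mean signal energy. We consider worst-case signals of bounded norm, which may depend on the matrices, small worst-case noise, and $k\ge(\log n)^{20}$. Up to a factor polynomial in $k$, the answer is $(n/b)^t$, where the integer $t$ jumps at $\alpha=4,\,3,\,9/4,\,2,\,16/9,\,5/3,\dots$ For $\alpha>2$ the same law governs mean-square recovery of the signals. The lower bound holds for all interactive protocols. It rests on a sharp result about Gaussian matrices: below the $s$-th of these thresholds, a vector can lie close to the span of $k$ columns and still be exactly independent of every $s$ of them.

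## 1 Introduction

In the joint sparsity model JSM-2 [2], each node of a network takes compressed measurements of its own signal, and all the signals share one support. A node with too few measurements cannot find this support reliably. Cooperation can compensate, but it has to be paid for in transmissions.

Fosson, Matamoros, Antón-Haro and Magli [1] studied this balance when the nodes do not know one another's matrices. Their premise is that messages about individual components should suffice, since the support is the only common quantity. Their algorithm DJ-IST transmits the indices that enter or leave a local estimate, and the greedy algorithm DC-OMP 1 [3] transmits one candidate index per step. The paper [1] analyzes convergence and compares transmission loads by simulation. It does not determine what load is necessary.

Recovery guarantees for JSM-2 mostly assume random amplitudes, independent of the matrices [2, 4, 5]. Each column in the support is then correlated with the measurements. A similar one-coordinate effect drives the voting schemes of [6, 7] for other sparse models. On the converse side, [8, 9] prove trade-offs in which the total communication is linear in the dimension. Stronger bounds are known for parities, correlations and tensor problems [10, 11, 12], whose low-order marginals are uninformative by definition. To our knowledge, no sharp trade-off was known for JSM-2 under the usual requirement of compressed sensing, namely that one draw of the matrices must work for all signals.

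This paper determines that trade-off for Gaussian matrices and small noise, up to a factor polynomial in the sparsity. The answer depends on how many columns must be examined together. One column at a time is enough when $m/k>4$. Pairs are needed for $3<m/k\le4$, triples for $9/4<m/k\le 3$, quadruples for $2<m/k\le 9/4$, and so on. Each step multiplies the required number of nodes by $n/b$.

The main difficulty is to construct signals that are invisible to few columns. Moment matching is a familiar source of hard instances [13], as is the duality between limited independence and polynomial bounds [14]. Here, however, matching moments is not enough, since a small residual dependence could be detected by a large network. The matrices must also remain exactly Gaussian. We obtain exact independence by combining Stein's operator [15], the contact-set argument of Alexandrov, Bakelman and Pucci [16], and the box inequality that goes back to Erdős [17].

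Section 2 describes the model and states the results. Section 3 derives the thresholds from an optimization problem. Sections 4 and 5 present and analyze the algorithm. Section 6 constructs the hidden signals, and Section 7 proves the lower bound. Section 8 compares transmission loads.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. An overline denotes the average over all nodes. For a matrix $A$ with columns $a_i$ and a set $T$ of indices, $A_T$ is the corresponding submatrix and $M_T=A_TA_T^{\mathsf T}$. The projector onto its column span is $P_T$, and $P_T^\perp=I-P_T$. Constants $c,C>0$ may depend on all fixed parameters, while $c_\alpha,C_\alpha$ depend only on $\alpha$.

A matrix with $m$ rows is *Gaussian* if its entries are independent $\mathcal N(0,1/m)$. We use three standard facts about a Gaussian $A\in\mathbb R^{m\times j}$ [18].

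- **(G1)** If $j\le m$, its singular values are within $\epsilon$ of $[1-\sqrt{j/m},1+\sqrt{j/m}]$, except with probability $2e^{-m\epsilon^2/2}$. For any $j$, $\|AA^{\mathsf T}-\frac jmI\|\le C(1+\sqrt{j/m})$ with probability $1-o(1)$.
- **(G2)** For a fixed matrix $Z$ and $j\le m$, $\|A^{\mathsf T}ZA-\frac{\operatorname{tr}Z}{m}I\|\le C\|Z\|\sqrt{j/m}$, except with probability $2e^{-j}$. This follows from the Hanson–Wright inequality and a net.
- **(G3)** The matrices at Frobenius distance more than $\rho$ from a set of probability at least $1/2$ have probability at most $e^{-m\rho^2/2}$.

The constants in (G1) and (G2) are absolute.

## 2 Network model

Fix $\alpha>1$, and let $r=1/\alpha$ and $m=\lceil\alpha k\rceil$. Throughout,
$$n\to\infty,\qquad k\ge(\log n)^{20},\qquad m<n,\qquad 1\le b\le n .$$
Each of $V$ nodes knows its own matrix $A_v\in\mathbb R^{m\times n}$ and its measurements
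$$y_v=A_vx_v+e_v .$$
The matrices are independent and Gaussian. The ensemble $(x_v,e_v)_{v\le V}$ is *$\sigma$-admissible* if all the $x_v$ are supported in one set $\Omega$ with $|\Omega|\le k$, and
$$\|x_v\|\le1\ \text{ for all }v,\qquad \overline{\|e_v\|^2}\le\sigma^2 .$$
The ensemble may depend on the matrices.

**Assumption 1.** The nodes share random coins, independent of the matrices and of the ensemble. They broadcast in turn, for any number of rounds. The speaker is determined by the coins and the previous messages, and its message may also depend on its own data. Each node broadcasts at most $b$ bits in total.

A protocol outputs a list $L\subset[n]$, computed from the messages and coins. Each node may also output an estimate $\hat x_v$, for which it can use its own data. Computation is unrestricted.

Define the decreasing sequence
$$\alpha_{2j-1}=\Big(1+\frac1j\Big)^2,\qquad \alpha_{2j}=1+\frac2j\qquad(j\ge1),$$
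and let
$$t=t(\alpha)=\min\{s\ge1:\ \alpha>\alpha_s\}.$$

**Theorem 1.** For every $\eta>0$ there are $\sigma>0$ and $C$ such that, if $V\ge k^C(n/b)^t$, some protocol has the following property with probability $1-o(1)$ over the matrices. For every $\sigma$-admissible ensemble, with probability $1-o(1)$ over the coins, it outputs a list with
$$|L|\le k^C,\qquad \overline{\|x_{v,\Omega\setminus L}\|^2}\le\eta .$$
If $\alpha>2$, it also outputs jointly $k$-sparse estimates with $\overline{\|\hat x_v-x_v\|^2}\le\eta$.

**Theorem 2.** For all $\sigma,\epsilon>0$ there is $C$ such that the following holds for large $n$. If $V\le k^{-C}(n/b)^t$, one can draw an ensemble, given the matrices, so that for every protocol, with probability at least $1-\epsilon$:

1. the ensemble is $\sigma$-admissible and $\overline{\|x_v\|^2}\ge c_\alpha$;
2. the list $L$ is disjoint from $\Omega$, unless $|L|>n/k^2$;
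3. $\overline{\|\hat x_v-x_v\|^2}\ge\frac12\overline{\|x_v\|^2}$.

Lists are the natural goal for $\alpha<2$. There the column spans of two disjoint supports intersect, so the signals are not identifiable. Some noise is essential in Theorem 2, because a node with $2k$ exact measurements can decode alone.

## 3 Optimization problem

A noiseless measurement vector lies in the range of $M_\Omega$. A vector independent of the matrix puts a fraction $1-r$ of its energy in the kernel. The statistic $y^{\mathsf T}p(M_\Omega)y$, for a polynomial $p$ of degree $s$, is a sum of terms that involve at most $s$ columns. We determine when such a statistic separates the two cases.

The spectrum of $M_\Omega$, for $|\Omega|=k$, converges with all its moments to the Marchenko–Pastur law $\mu$. This law has an atom of mass $1-r$ at $0$, and a density that is positive in the interior of
$$\mathcal I=[(1-\sqrt r)^2,(1+\sqrt r)^2].$$
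Its monic orthogonal polynomials (see [19]) are
$$\psi_0=1,\qquad\psi_1=\lambda-r,\qquad\psi_{j+1}=(\lambda-1-r)\psi_j-r\psi_{j-1}.\tag{1}$$
We consider the problem
$$\inf\Big\{\int p\,d\mu:\ \deg p\le s,\ \ p\ge0\text{ on }\mathcal I\Big\}.\tag{2}$$

**Lemma 1.** Let $s\ge1$.

(a) If $\alpha>\alpha_s$, there is a polynomial $p$ of degree at most $s$ with $p\ge2$ on $\mathcal I$ and $\int p\,d\mu=0$.

(b) If $\alpha\le\alpha_s$ and $0<\delta<1$, there is a polynomial $h=1+\sum_{j>s}h_j\psi_j$ with $h\ge\delta/4$ on $\mathcal I\cup\{0\}$ and $h(0)\le\delta$.

*Proof.* We first show that (2) is nonnegative exactly when $\alpha\le\alpha_s$. Put $u=(\lambda-1-r)/\sqrt r$, which maps $\mathcal I$ to $[-2,2]$. By (1), multiplication by $u$ is tridiagonal in the orthonormal polynomial basis. Its off-diagonal entries are $1$ and its diagonal is $(-\sqrt\alpha,0,0,\dots)$. Let $f$ have degree less than $j$ and coordinates $f_i$ in this basis.

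Let $s=2j-1$. By the Markov–Lukács theorem [20], the feasible $p$ are the sums of terms $(2\pm u)f^2$. The terms $(2-u)f^2$ are nonnegative on the whole support of $\mu$. For the others,
$$\int(2+u)f^2d\mu=\sum_{i\ge0}(f_i+f_{i+1})^2-(\sqrt\alpha-1)f_0^2 .$$
By Cauchy–Schwarz, the minimum for given $f_0$ is $f_0^2(1/j+1-\sqrt\alpha)$. This gives the threshold $(1+1/j)^2$.

Let $s=2j$. The feasible $p$ are the sums of squares and of terms $(4-u^2)f^2$. With $f_{-1}=-\sqrt\alpha f_0$,
$$\int(4-u^2)f^2d\mu=\sum_{i\ge0}(f_{i-1}-f_{i+1})^2-2(\alpha-1)f_0^2 .$$
Minimizing over the even and the odd indices separately gives
$$f_0^2\Big(\frac1{\lceil j/2\rceil}+\frac{\alpha}{\lfloor j/2\rfloor+1}-2\alpha+2\Big).$$
The bracket is nonnegative exactly when $\alpha\le1+2/j$.

For (a), take a feasible polynomial with negative integral, subtract that integral, and rescale.

For (b), nonnegativity of (2) implies that some probability measure on $\mathcal I$ has the same first $s$ moments as $\mu$ [20]. Approximate it weakly by $f\,d\mu$, with $f\ge0$ continuous on $\mathcal I$ and $f(0)=0$. Then approximate $f$ uniformly on $\mathcal I\cup\{0\}$ by a polynomial. The coefficients of this polynomial on $\psi_0,\dots,\psi_s$ are arbitrarily close to $1,0,\dots,0$. Resetting them to these values gives $\tilde h$ with $\tilde h\ge-\delta/4$ on $\mathcal I\cup\{0\}$ and $\tilde h(0)\le\delta/4$. Take $h=(1-\delta/2)\tilde h+\delta/2$. ∎

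## 4 Proposed algorithm

The algorithm grows a list by examining at most $t$ new columns at a time. Columns already in the list can be used freely, since there are few of them.

Let $c_0=(1-\sqrt r)/2$. Fix a small $\delta>0$ and an integer $\ell$ with $(1-c_0^2/9)^\ell\le\delta$. Put
$$Q_T=(I-M_T/9)^\ell,\qquad D=(2t+2)\ell+t,\qquad\tau=k^{-D-1},\qquad R=k^{2D+3}.$$
If the singular values of $A_T$ lie in $[c_0,3]$, then $\|Q_T\|\le1$ and $\|Q_T-P_T^\perp\|\le\delta$.

A *word* is a sequence $w=(i_1,\dots,i_d)$ of indices with $d\le D$, repetitions allowed. At node $v$ it defines the matrix
$$W_{v,w}=a_{v,i_1}a_{v,i_1}^{\mathsf T}\cdots a_{v,i_d}a_{v,i_d}^{\mathsf T}.$$
Let $\mathbb E_J$ denote integration over fresh Gaussian columns in the positions $J$. Let $\chi_v=1$ if $\|y_v\|\le4$ and all columns of $A_v$ have norm at most $2$, and let $\chi_v=0$ otherwise. The network statistics are
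$$\beta(w)=\overline{\chi_v\,y_v^{\mathsf T}W_{v,w}\,y_v},\qquad \beta(w,J)=\overline{\chi_v\,y_v^{\mathsf T}(W_{v,w}-\mathbb E_JW_{v,w})\,y_v}.$$
Each summand is computed locally and is bounded by a constant.

**Algorithm 1**

1. Set $L=\emptyset$.
2. For a word $w$, let $J(w)$ be the set of its indices outside $L$. Estimate $\beta(w,J(w))$ for all words with $1\le|J(w)|\le t$.
3. If some estimate has modulus at least $2\tau$, add $J(w)$ to $L$ for one such word and return to Step 2. Allow at most $R$ additions.
4. If fewer than $k$ indices lie outside $L$, set $L=[n]$. Output $L$.
5. If $\alpha>2$, estimate $\beta(w)$ for all words over $L$. Use these values to choose a set $\hat\Omega\subset L$ of size at most $k$ that minimizes the estimate of $\Psi(T)=\overline{\chi_v\|Q_{v,T}\,y_v\|^2}$. Each node outputs its least squares estimate on $\hat\Omega$, projected onto the unit ball.

Step 5 is an exhaustive search over $k^{O(k)}$ sets. Our concern is communication, and we make no attempt to speed it up.

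## 5 Convergence of the algorithm

We show that the estimates fit in the budget, that the list stabilizes, and that the final list is accurate. We assume $V\ge k^C(n/b)^t$ with $C$ large.

### 5.1 Estimation of the statistics

**Proposition 1.** For any data, all the estimates can be obtained within error $\tau$ under Assumption 1, with probability $1-o(1)$ over the coins.

*Proof.* A shared random permutation splits the nodes into batches of size $R$, and each batch is used at most once. There are $n^{O(1)}$ statistics in all, and we use only the first $n^{O(1)}$ batches. Apply Hoeffding's inequality for sampling without replacement. Each of these batches gives every statistic within $\tau/2$, except with total probability $n^{O(1)}e^{-cR\tau^2}=o(1)$. Let $C_1$ be a large constant.

If $b\le k^{C_1}$, assign one batch to each required statistic. Each node of the batch sends one random bit, whose mean is an affine function of its summand. By Hoeffding's inequality this adds an error of at most $\tau/2$. At most $k^{O(1)}n^t\le k^{O(1)}(n/b)^t$ statistics are required over the whole run.

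If $b>k^{C_1}$, split $[n]$ into $O(k^3n/b)$ cells of size at most $b/k^3$. In each round, assign one batch to each $t$-tuple of cells. Its nodes send $\chi_v$ and, if $\chi_v=1$, the vector $y_v$ and the columns indexed by $L$ and by these cells, with $k$ bits per entry. This takes at most $1+mk(1+|L|+tb/k^3)\le b$ bits. The rounding error is $o(\tau)$, and every required word is covered. Again $k^{O(1)}(n/b)^t$ nodes are used. ∎

From now on the estimates are assumed to have this accuracy.

### 5.2 Stabilization of the list

**Proposition 2.** With probability $1-o(1)$ over the matrices, the algorithm makes fewer than $R$ additions, whatever the measurements.

*Proof.* Fix words $w_1,\dots,w_R$ and signs $\epsilon_1,\dots,\epsilon_R$. Let $J_j$ be the set of indices of $w_j$ that occur in no earlier word, and put
$$Z_v=\sum_{j\le R}\epsilon_j\,(W_{v,w_j}-\mathbb E_{J_j}W_{v,w_j}).$$
The summands are martingale differences, so $\mathbb E\|Z_v\|_F^2\le CR$.

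Let $\chi_v'$ indicate that all columns of $A_v$ have norm at most $2$. The variables $\chi'_v\|Z_v\|_F$ are independent and bounded by $CR$. Hence their average is at most $C\sqrt R$, except with probability $e^{-cV/R^2}$. There are at most $(2(n+1)^D)^R$ choices of words and signs. For $V\ge R^4$, the bound therefore holds for all of them with probability $1-o(1)$.

Suppose $R$ additions occur, and choose the signs of the selected statistics. Then
$$R\tau\le\overline{\chi_v\,y_v^{\mathsf T}Z_vy_v}\le16C\sqrt R .$$
This is impossible, because $R\tau^2=k$. ∎

### 5.3 Accuracy

**Proposition 3.** With probability $1-o(1)$ over the matrices, for every $\sigma$-admissible ensemble,
$$\overline{\|x_{v,\Omega\setminus L}\|^2}\le C_\alpha(\delta+\sigma^2)+o(1).$$
If $\alpha>2$, the same bound holds for $\overline{\|\hat x_v-x_v\|^2}$.

*Proof.* For the first claim we may assume $L\ne[n]$. By Proposition 2, all statistics in the last execution of Step 2 have modulus at most $3\tau$.

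Put $U=\Omega\cap L$ and $m'=m-|U|$. Since $|\Omega\setminus L|\le\lfloor rm'\rfloor\le k$, we can choose $F\supset\Omega\setminus L$, disjoint from $L$, with $|F|=\lfloor rm'\rfloor$. Take $p$ from Lemma 1(a) with $s=t$. At each node define
$$H=Q_U\,p\big(\tfrac m{m'}Q_UM_FQ_U\big)\,Q_U ,$$
and define $H^\circ$ in the same way with $P_U^\perp$ in place of $Q_U$.

The matrix $H$ is a combination, with bounded coefficients, of $O(k^D)$ words. Each has at most $t$ indices outside $L$. Therefore
$$\overline{\chi_v\,y_v^{\mathsf T}(H_v-\mathbb E_FH_v)\,y_v}=O(k^D\tau)=o(1).\tag{3}$$

Call a node *regular* if:

- all its columns have norm at most $2$, and $\|A_F\|\le3$;
- the singular values of $A_\Omega$ lie in $[c_0,3]$;
- $p\ge1$ at the nonzero eigenvalues of $\frac m{m'}P_U^\perp M_FP_U^\perp$.

The last matrix is a Wishart matrix in dimension $m'$ with ratio tending to $r$. So for fixed $(\Omega,U,F)$, (G1) shows that a node is irregular with probability at most $e^{-ck}$. There are $n^{O(k)}$ such triples. By Hoeffding's inequality, the irregular fraction is at most $\tau$ for all of them. Irregular nodes thus contribute $o(1)$ to (3).

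At a regular node, both $\|H-H^\circ\|$ and $\|\mathbb E_F(H-H^\circ)\|$ are at most $C_\alpha\delta$. By rotation invariance, $\mathbb E_FH^\circ$ is a multiple of $P_U^\perp$. The multiple tends to $\int p\,d\mu=0$.

The vector $u=P_U^\perp Ax$ lies in the range of $P_U^\perp A_F$, so
$$u^{\mathsf T}H^\circ u\ge\|u\|^2\ge c_0^2\|x_{\Omega\setminus L}\|^2 .$$
Hence $y^{\mathsf T}H^\circ y\ge\frac12c_0^2\|x_{\Omega\setminus L}\|^2-C_\alpha\|e\|^2$. A regular node has $\chi_v=0$ only if $\|e_v\|>1$, which happens for a fraction at most $\sigma^2$ of the nodes. Substituting in (3) proves the first claim.

Now let $\alpha>2$. At a regular node with $\chi_v=1$,
$$\|Q_Uy\|\le3\|x_{\Omega\setminus L}\|+\|e\|+4\delta .$$
All values of $\Psi$ are estimated within $o(1)$. It follows that
$$\Psi(\hat\Omega)\le\Psi(U)+o(1)\le C_\alpha(\delta+\sigma^2)+o(1).$$
Put $c_1=(1-\sqrt{2r})/2$. As above, for every set of at most $2k$ columns, the least singular value is at least $c_1$ at all but a fraction $\tau$ of the nodes. Where this holds for $\Omega\cup\hat\Omega$,
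$$c_1\|\hat x-x\|\le\|P_{\hat\Omega}^\perp y\|+\|e\|\le\|Q_{\hat\Omega}\,y\|+\|e\| .$$
At the remaining nodes, and at those with $\chi_v=0$, use $\|\hat x-x\|\le2$. Averaging proves the second claim. ∎

Since $|L|\le tR+k$, Theorem 1 follows by taking $\delta$ and $\sigma$ small.

## 6 Signals hidden from few columns

In this section there is a single Gaussian matrix $A=(A_1,\dots,A_N)$, made of $N$ blocks of $k'=\lfloor k/N\rfloor$ columns each. Subscripts refer to blocks. We write $M=AA^{\mathsf T}$, and $P$ is the projector onto the column span.

**Theorem 3.** Let $s\ge1$, $1<\alpha\le\alpha_s$ and $0<\gamma<1$. There is $N$ such that, for all large $k$, one can couple $A$ with a vector $y\sim\mathcal N(0,I_m)$ so that $y$ is independent of every set of $s$ blocks and
$$\mathbb E\|P^\perp y\|^2\le5\gamma m .$$

The threshold is sharp. If $\alpha>\alpha_s$ and $y$ is independent of every $s$ columns, Lemma 1(a) gives $\mathbb E\,y^{\mathsf T}p(M)y=\mathbb E\operatorname{tr}p(M)=o(m)$. This forces $\mathbb E\|P^\perp y\|^2\ge c_\alpha m$.

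### 6.1 Sums over distinct blocks

Put $X_g=M_g-\frac rNI$, $B_0=I$, and
$$B_j=\sum_{g_1,\dots,g_j\ \text{distinct}}X_{g_1}\cdots X_{g_j}.$$
The next lemma is a matrix version of an identity for the free Poisson process [19].

**Lemma 2.** There are constants $C_j$, independent of $N$, such that for fixed $N\ge j$ we have $\|B_j-\psi_j(M)\|\le C_j/\sqrt N$ with probability $1-o(1)$.

*Proof.* For fixed $N$ we use finitely many events, each of probability $1-o(1)$. By (G1), $\|A\|\le3$. So $Y_\Gamma=\sum_{g\in\Gamma}X_g$ has norm at most $9$ for every $\Gamma\subset[N]$.

Let $Z$ have bounded norm and be independent of the blocks in $\Gamma$. Then $\sum_{g\in\Gamma}M_gZM_g=A_\Gamma\operatorname{diag}(A_g^{\mathsf T}ZA_g)A_\Gamma^{\mathsf T}$. By (G2), in operator norm,
$$\sum_{g\in\Gamma}X_gZX_g=\frac{\operatorname{tr}Z}{m}M_\Gamma+O(N^{-1/2}).\tag{4}$$

Color the blocks independently and uniformly with $j$ colors, giving classes $\Gamma_1,\dots,\Gamma_j$. A sum over distinct $g_1,\dots,g_j$ equals $j^j$ times the mean, over colorings, of the sum over $g_i\in\Gamma_i$. In particular $\|B_j\|\le(9j)^j$. Moreover, $B_1B_j-B_{j+1}$ is $j^j$ times the mean of
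$$\sum_{i=1}^j\Big(\sum_{g\in\Gamma_i}X_gZ_iX_g\Big)Y_{\Gamma_{i+1}}\cdots Y_{\Gamma_j},\qquad Z_i=Y_{\Gamma_1}\cdots Y_{\Gamma_{i-1}}.$$

For $i\ge2$, condition on the blocks outside $\Gamma_1$. Then $\operatorname{tr}Z_i/m$ has mean $o(1)$ and variance $O(m^{-2})$. By (4), the $i$-th term is $O(N^{-1/2})$.

For $i=1$, (4) replaces the inner sum by $M_{\Gamma_1}$. Since $M_g=X_g+\frac rNI$, the resulting contribution is $B_j+\frac{r(N-j+1)}NB_{j-1}$. Hence
$$B_1B_j=B_{j+1}+B_j+rB_{j-1}+O(N^{-1/2}).$$
As $B_1=M-rI$, the claim follows from (1) by induction. ∎

### 6.2 Local bounds on the projector

Call a function of $A$ *$s$-local* if it is a sum of measurable functions, each depending on at most $s$ blocks. No smoothness or boundedness is assumed.

**Lemma 3.** Under the hypotheses of Theorem 3, there is $N$ with the following property. For every $C$, all large $k$, and every $s$-local function $K$ with values in the symmetric $m\times m$ matrices,
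$$\mathbb P\big(K\succeq P,\ \operatorname{tr}K\le(1-\gamma)m\big)\le e^{-Cm}.$$

*Proof.* Take $h$ from Lemma 1(b) with $\delta=\gamma/3$. Draw $q$ independent copies $A_g^1,\dots,A_g^q$ of each block. Each $\xi\in[q]^N$ selects from this array a matrix $A^\xi=(A_g^{\xi_g})_g$. Define $\tilde B_j(\xi)$ like $B_j$, with $X_g$ replaced by
$$M_g^{\xi_g}-\frac1q\sum_{i\le q}M_g^i ,$$
and put $H(\xi)=I+\sum_{j>s}h_j\tilde B_j(\xi)$.

Let $\xi$ be uniform. Each product in $\tilde B_j$ has more than $s$ independent centered factors. Therefore, for every array,
$$\mathbb E_\xi\big[H(\xi)\mid \xi_g,\ g\in\Gamma\big]=I\qquad\text{whenever }|\Gamma|\le s.\tag{5}$$

By (G1), $\frac1q\sum_iM_g^i=\frac rNI+O(q^{-1/2})$. Choose first $N$ and then $q$ large. Lemma 2 then gives $\|H(\xi)-h(M^\xi)\|\le\delta/5$ for all $\xi$, with probability $1-o(1)$. The nonzero eigenvalues of $M^\xi$ are within $o(1)$ of $\mathcal I$. So with probability at least $1/2$ the array is *good*, meaning that for all $\xi$
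$$0\preceq H(\xi)\preceq C'I,\qquad\operatorname{tr}\big((I-P^\xi)H(\xi)\big)\le2\delta m,\qquad\sigma_{\min}(A^\xi)\ge c_0 .$$

Suppose the event $\mathcal E$ in the statement has probability greater than $e^{-Cm}$. Applying Jensen's inequality once for each block gives the box inequality
$$\mathbb P(A^\xi\in\mathcal E\text{ for all }\xi)\ge\mathbb P(\mathcal E)^{q^N}\ge e^{-Cq^Nm}.$$
By (G3), some array $\hat A$ with all $\hat A^\xi\in\mathcal E$ lies within Frobenius distance $O(1)$ of a good array $A$. We use the matrices $H(\xi)$ of this good array.

Dropping $\xi$ from the notation, we have $(I-\hat P)P=(I-\hat P)(A-\hat A)A^+$, where $A^+$ is the pseudoinverse. Since $\operatorname{rank}\hat P\le\operatorname{rank}P$,
$$\|P-\hat P\|_F^2\le2\|(I-\hat P)P\|_F^2=O(1).$$
Now use (5), the locality of $K$, and $H\succeq0$:
$$(1-\gamma)m\ge\mathbb E_\xi\operatorname{tr}K(\hat A^\xi)=\mathbb E_\xi\operatorname{tr}\big(K(\hat A^\xi)H(\xi)\big)\ge\mathbb E_\xi\operatorname{tr}\big(\hat P^\xi H(\xi)\big)\ge(1-2\delta)m-O(\sqrt m).$$
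This is false for large $m$, and no constant in the argument depends on $K$. ∎

### 6.3 Exact independence

Let $\mathcal Lu=\Delta u-y\cdot\nabla u$ be Stein's operator, acting on $y$. Let $\mathcal U$ be the span of the sines and cosines of $\langle\Theta,A\rangle+\theta\cdot y$, where $\Theta$ and $\theta$ are rational and $\Theta$ is supported on at most $s$ blocks. Define the cost
$$\mathcal F(A,y)=\|P^\perp y\|^2+\gamma\|y\|^2 .$$

**Lemma 4.** For all large $k$ and every $u\in\mathcal U$, there is a bounded measurable choice $y=y(A)$ with $\mathbb E[\mathcal F-\mathcal Lu]\le5\gamma m$.

*Proof.* Put $\Phi(A)=\min_y(\mathcal F-\mathcal Lu)$. Averaging over a standard Gaussian $y$, under which $\mathcal Lu$ has mean zero, shows that $\Phi\le2m$. We prove that $\Phi\ge4\gamma m$ is unlikely. Define
$$w=u+\tfrac12\|P^\perp y\|^2+\gamma\|y\|^2,\qquad K=\nabla^2u+(1+2\gamma)I .$$
Then $\nabla^2w=K-P$, and $K$ is $s$-local for each fixed $y$.

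Suppose $\Phi(A)\ge4\gamma m$. For $\|z\|\le\gamma\sqrt m$, let $y$ minimize $w(y)-z\cdot y$. At this point $K\succeq P$ and $\nabla u=z-P^\perp y-2\gamma y$. The inequality $\mathcal F-\mathcal Lu\ge4\gamma m$ becomes
$$\Delta u\le-4\gamma m+z\cdot y-\gamma\|y\|^2\le-3\gamma m-\tfrac\gamma2\|y\|^2 .$$
Thus $0\le\operatorname{tr}K\le(1-\gamma)m-\frac\gamma2\|y\|^2$, and $y$ belongs to
$$\mathcal C_A=\{y:\ \|y\|^2\le2m/\gamma,\ \ K\succeq P,\ \ \operatorname{tr}K\le(1-\gamma)m\}.$$

We have shown that $\nabla w(\mathcal C_A)$ contains the ball of radius $\gamma\sqrt m$. On $\mathcal C_A$, the matrix $\nabla^2w$ is positive semidefinite with trace at most $m$, so its determinant is at most $1$. By the area formula, $\mathcal C_A$ fills at least a fraction $(\gamma^3/2)^{m/2}$ of the ball of radius $\sqrt{2m/\gamma}$.

By Lemma 3, each fixed $y$ belongs to $\mathcal C_A$ with probability at most $e^{-Cm}$. Fubini's theorem gives
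$$\mathbb P(\Phi\ge4\gamma m)\le(2/\gamma^3)^{m/2}e^{-Cm}\le\gamma/4$$
for $C$ large. Hence $\mathbb E\Phi\le4.5\gamma m$. Let $y(A)$ be the first point of a fixed dense sequence at which $\mathcal F-\mathcal Lu\le\Phi+\gamma m/2$. This choice is bounded, because $\mathcal Lu$ grows at most linearly in $y$. ∎

*Proof of Theorem 3.* Consider the laws $\pi$ of $(A,y)$ with $A$ Gaussian and $\mathbb E\|y\|^2<\infty$. Enumerate the generators $u_1,u_2,\dots$ of $\mathcal U$. For each $j$, the set
$$\Big\{\Big(\textstyle\int\mathcal Lu_1\,d\pi,\dots,\int\mathcal Lu_j\,d\pi,\ a\Big):\ a\ge\int\mathcal F\,d\pi\Big\}$$
is convex. We claim that its closure contains $(0,\dots,0,5\gamma m)$.

Otherwise, separation gives $\lambda\ge0$ and $u\in\mathcal U$ with $\int(\lambda\mathcal F-\mathcal Lu)\,d\pi>5\lambda\gamma m$ for all $\pi$. Taking $y$ standard Gaussian and independent of $A$ shows that $\lambda\neq0$. Then $u/\lambda$ contradicts Lemma 4.

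So there are laws $\pi_j$ with $\int\mathcal F\,d\pi_j\le5\gamma m+1/j$ and $|\int\mathcal Lu_i\,d\pi_j|\le1/j$ for $i\le j$. Their second moments are bounded, so a subsequence converges weakly to a law $\pi$. The cost is nonnegative and continuous wherever $A$ has full rank, hence $\int\mathcal F\,d\pi\le5\gamma m$. By uniform integrability, $\int\mathcal Lu_i\,d\pi=0$ for every $i$.

Let $\hat\pi(\Theta,\theta)$ be the characteristic function of $\pi$, with $\Theta$ supported on $s$ blocks. By continuity, the last identities give $\theta\cdot\nabla_\theta\hat\pi=-\|\theta\|^2\hat\pi$. Integrating along rays,
$$\hat\pi(\Theta,\theta)=\hat\pi(\Theta,0)\,e^{-\|\theta\|^2/2}.$$
Thus $y$ is standard Gaussian and independent of those blocks. ∎

## 7 Lower bound on transmissions

### 7.1 The hard distribution

Besides hiding the signal from $t-1$ columns, we must ensure that larger sets of columns do not reveal too much. Put $\kappa=k^{1/20}\ge\log n$.

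**Proposition 4.** For every $\gamma>0$ and large $k$, there are $k_0\le k$ and a law $\nu$ of a pair $(A,\theta)$ with these properties.

1. $A\in\mathbb R^{m\times k_0}$ is Gaussian. The vector $\theta$ is uniform on the unit sphere and independent of every $t-1$ columns.
2. $\mathbb E\|P^\perp\theta\|^2\le\gamma$.
3. The density $f$ of $\nu$ with respect to the product $\nu_0$ of its two marginals is at most $e^{Cm}$.
4. For each set $T$ of $j\ge1$ columns, the density $f_T$ of $(A_T,\theta)$ satisfies
$$\int(f_T-k^{Cj})_+\,d\nu_0\le k^{-3j-\kappa}.$$

*Proof.* **Construction.** We first define a vector $y^0$ of norm $\sqrt m$. If $t=1$, take it proportional to $A(A^{\mathsf T}A)^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

If $t\ge2$, normalize the vector given by Theorem 3 with $s=t-1$ and a small parameter $\gamma'$. Apply one uniform random rotation to both $A$ and $y^0$. Then resample each block independently, conditionally on its column span. These operations preserve the law of $A$, the independence from $s$ blocks, and $\|P^\perp y^0\|$.

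In both cases let $y=y^0+\varsigma\xi$ and $\theta=y/\|y\|$. Here $\xi$ is an independent standard Gaussian vector and $\varsigma\le1/2$ is a small constant. The law $\nu$ is invariant under simultaneous rotations. Property 1 is clear. Property 2 follows from $\mathbb E\|P^\perp\theta\|^2\le C_\alpha(\gamma'+\varsigma^2)+o(1)$.

The direction of a $\mathcal N(u,I)$ vector has density $\mathbb E\exp(\rho\,\theta\cdot u-\|u\|^2/2)$, where $\rho$ is the norm of a standard Gaussian vector. By Gaussian concentration this is at most $e^{\sqrt m\|u\|}$. Hence $f\le e^{m/\varsigma}$. This proves property 3. It also proves property 4 for $j>k/(C_2\log k)$, where $C_2$ is a large constant.

For smaller $j$, it suffices to bound the marginal of $\nu$ by $k^{Cj}$ times that of $\nu_0$, after discarding mass $k^{-3j-\kappa}$.

**The case $j>\kappa$ or $t=1$.** Put $O=A_T(A_T^{\mathsf T}A_T)^{-1/2}$, $\rho=\|P_T^\perp y\|$ and $\zeta=\sqrt m\,O^{\mathsf T}y/\rho$. By rotation invariance, $f_T$ is the ratio of the densities of $\zeta$ given $A_T$ under the two laws. Under $\nu_0$ this density is
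$$\frac{\Gamma(m/2)}{\Gamma((m-j)/2)(\pi m)^{j/2}}\Big(1+\frac{\|\zeta\|^2}m\Big)^{-m/2}\ge c^je^{-\|\zeta\|^2/2}.$$
Under $\nu$, given $(A,y^0,\rho)$, the vector $\zeta$ is Gaussian with mean $\zeta^0=\sqrt m\,O^{\mathsf T}y^0/\rho$ and covariance $(\varsigma^2m/\rho^2)I$. If $m/2\le\rho^2\le2m$, the ratio of the densities is at most
$$C^j\sup_\zeta e^{\|\zeta\|^2/2-\|\zeta-\zeta^0\|^2}\le C^je^{2\|O^{\mathsf T}y^0\|^2}.\tag{6}$$

By (G1), $\|O^{\mathsf T}y^0\|^2\le4\|A_T^{\mathsf T}y^0\|^2$, except with probability $e^{-cm}$. If $t=1$, then $|a_i\cdot y^0|\le\|A\|\sqrt{m/k}\le C$, with a similar exception. If $t\ge2$, the numbers $a_i\cdot y^0$ are independent standard Gaussians within each block. So $\|A_T^{\mathsf T}y^0\|^2\le20Nj\log k$, except with probability $N2^{j/2}k^{-5j}$.

For $C_2$ large, these bounds give $\|O^{\mathsf T}y^0\|^2\le m/4$. The condition on $\rho$ then fails with probability at most $e^{-cm}$. Thus (6) is at most $k^{Cj}$, and the discarded mass is at most $k^{-3j-\kappa}$.

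**The case $j\le\kappa$ and $t\ge2$.** Put $\tilde y=\sqrt m\,\theta$, $z=A_T^{\mathsf T}\tilde y$ and $G=A_T^{\mathsf T}A_T$. By invariance, it suffices to compare the two laws of $(G,z)$.

Fix $i\in T$. Let $E$ be the span of its block, and let $E'\subset E$ be spanned by the vectors $P_Ea_l$, $l\in T\setminus\{i\}$. Condition on $\theta$, the spans of all blocks, the other columns in $T$, the vector $P_{E'}a_i$, and $\|a_i\|$. This determines $G$ and all $z_l$ with $l\ne i$.

Because of the resampling, the remaining part of $a_i$ is uniform on a sphere in $E\ominus E'$, whose dimension is $d\ge k'-j$. Hence $z_i=z'+\rho\,\omega$, where $\omega$ is one coordinate of a uniform vector of norm $\sqrt d$ in $\mathbb R^d$, and
$$z'=P_{E'}a_i\cdot P_{E'}\tilde y,\qquad\rho^2=\frac{(\|a_i\|^2-\|P_{E'}a_i\|^2)(\|P_E\tilde y\|^2-\|P_{E'}\tilde y\|^2)}d .$$

Except with probability $e^{-c\kappa^2}$, the following hold for all distinct $l,l'\in T$:
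$$\|P_Ea_l\|^2\ge c,\qquad|P_Ea_l\cdot P_Ea_{l'}|\le\frac\kappa{\sqrt m},\qquad\big|\|a_l\|^2-1\big|\le\frac\kappa{\sqrt m},$$
$$\Big|\frac{\|P_E\tilde y\|^2}{k'}-1\Big|\le\frac\kappa{\sqrt m},\qquad|a_l\cdot P_E\tilde y|\le\kappa .$$
The first three use only that $A$ is Gaussian. The fourth uses that $\theta$ is independent of one block. The fifth uses that $a_l$ is spherically distributed in the span of its block, given $\theta$ and all the spans.

The Gram matrix of the vectors spanning $E'$ is then at least $(c/2)I$. So $\|P_{E'}\tilde y\|^2\le C\kappa^3$ and $\|P_{E'}a_i\|^2\le C\kappa^3/m$. It follows that
$$|z'|\le C\kappa^3/\sqrt m,\qquad|\rho^2-1|\le C\kappa/\sqrt m .$$
The density of $\omega$ is proportional to $(1-\omega^2/d)^{(d-3)/2}$. Since $\kappa^4=o(\sqrt m)$, the conditional density of $z_i$ on $[-\kappa,\kappa]$ is at most $2\varphi$, where $\varphi$ is the standard Gaussian density.

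Apply this bound to the indices of $T$ one after another. After discarding mass $2^je^{-c\kappa^2}$, the law of $(G,z)$ is at most $2^j\,\mathrm{Law}(G)\otimes\varphi^{\otimes j}$.

Under $\nu_0$, the matrix $G$ has the same law, and $z$ has conditional density
$$\frac{\Gamma(m/2)}{\Gamma((m-j)/2)(\pi m)^{j/2}\sqrt{\det G}}\Big(1-\frac{z^{\mathsf T}G^{-1}z}m\Big)^{(m-j-2)/2}.$$
On the set where $\|G-I\|\le\kappa^2/\sqrt m$ and $\|z\|^2\le\kappa^3$, this is $(1+o(1))\varphi^{\otimes j}(z)$, because $\kappa^5=o(\sqrt m)$. The complement of this set has $\nu$-probability at most $e^{-c\kappa^2}$. So the ratio is at most $2^{j+1}$, after discarding a total mass below $k^{-4\kappa}$. ∎

### 7.2 Information in the messages

Take $k_0$ disjoint groups of $n'=\lfloor n/k\rfloor$ indices. Form $\Omega$ by choosing one index uniformly from each group. Let $\mathbb P_0$ be the law under which a node's matrix is Gaussian and $\theta$ is independent and uniform. Let $\mathbb P_\Omega$ have density $f(A_\Omega,\theta)$ with respect to $\mathbb P_0$. For $T\subset[k_0]$, write $\Omega_T$ for the indices chosen in the groups $T$.

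The next lemma is a form of the standard level-$j$ inequality.

**Lemma 5.** Let $|T|=j$. Let $\phi(A_T,\theta)$ be bounded by $B$ and have mean zero in each of its $j$ columns. If $\mathbb P_0(\mathcal E)\ge e^{-q}$ with $q>2$, then
$$\Big(\mathbb E_\Omega\big(\mathbb E_0[\phi(A_{\Omega_T},\theta)\mid\mathcal E]\big)^2\Big)^{1/2}\le eB\,(q/n')^{j/2}.$$

*Proof.* Let $\beta_\omega$ be the conditional mean when $\Omega_T=\omega$, and put $Z=\sum_\omega\beta_\omega\phi(A_\omega,\theta)$. Martingale differences satisfy $\|\sum_i d_i\|_{L^q}^2\le(q-1)\sum_i\|d_i\|_{L^q}^2$ [21]. Applying this once for each group gives $\|Z\|_{L^q}\le q^{j/2}B\|\beta\|$. By Hölder's inequality,
$$\|\beta\|^2=\mathbb E_0[Z\mid\mathcal E]\le e\|Z\|_{L^q}.$$
So $\|\beta\|\le eBq^{j/2}$, and there are $(n')^j$ values of $\omega$. ∎

*Proof of Theorem 2.* We may assume $\sigma\le c_0/2$. Use Proposition 4 with $\gamma=\epsilon\sigma^2/2$. Given $\Omega$ and the matrices, draw the $\theta_v$ independently from the conditional law under $\mathbb P_\Omega$. Put $y_v=c_0\theta_v$. If the singular values of $A_{v,\Omega}$ lie in $[c_0,3]$, let $x_v$ be the least squares fit on $\Omega$. Otherwise let $x_v=0$. Finally put $e_v=y_v-A_vx_v$.

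Then $\|x_v\|\le1$, $\ \mathbb E\|e_v\|^2\le\gamma+o(1)$, and $9\|x_v\|^2\ge c_0^2-\|e_v\|^2$. By Markov's inequality, claim 1 holds with probability at least $1-\epsilon/2-o(1)$. We show that the other claims add only $o(1)$ to the failure probability.

Fix the coins. The inputs that produce a transcript $\Pi$ form a product set $\prod_v\mathcal E_{v,\Pi}$. Put
$$\Lambda_v=\mathbb P_\Omega(\mathcal E_{v,\Pi})/\mathbb P_0(\mathcal E_{v,\Pi}).$$
We use Lemma 2 of [9], which builds on [22]. It states that, for independent inputs, changing the input law at all nodes moves the transcript, in squared Hellinger distance, by at most an absolute constant times the sum of the effects of changing it at one node. So the Hellinger distance $\mathrm h_\Omega$ between the transcripts under $\mathbb P_\Omega^{\otimes V}$ and $\mathbb P_0^{\otimes V}$ satisfies
$$\mathrm h_\Omega^2\le C\sum_v\mathbb E_0\big(\sqrt{\Lambda_v}-1\big)^2 .\tag{7}$$

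Let $q=bk^2$. When the other inputs are fixed, node $v$ can produce at most $2^b$ transcripts. Those with $\mathbb P_0(\mathcal E_{v,\Pi})<e^{-q}$ therefore have total probability at most $2^be^{-q}$. Since $\Lambda_v\le e^{Cm}$, they contribute at most $k^{-\kappa}$ to the $v$-th term of (7).

For the other transcripts, let $\mathcal D_T=\prod_{i\in T}(\mathrm{Id}-\mathbb E_i)$, where $\mathbb E_i$ integrates out column $i$. By property 1, the Hoeffding decomposition of $f$ is
$$f=1+\sum_{|T|\ge t}\mathcal D_Tf_T .$$
Split each $f_T$ into $\min(f_T,k^{C|T|})$ and a remainder. Taking conditional means on $\mathcal E_{v,\Pi}$ gives a corresponding split $\Lambda_v-1=Y+Y'$. By property 4,
$$\mathbb E_0|Y'|\le\sum_{j\ge1}(2k)^jk^{-3j-\kappa}\le k^{-\kappa}.$$
By Lemma 5 and the triangle inequality,
$$(\mathbb E_\Omega Y^2)^{1/2}\le e\sum_{j\ge t}(2k^{C+1})^j(q/n')^{j/2}\le(k^{C'}b/n)^{t/2}.$$
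The series is dominated by its first term, since the hypothesis on $V\ge1$ makes $n/b$ larger than any prescribed power of $k$.

We also have $(\sqrt\Lambda-1)^2\le\min\{(\Lambda-1)^2,|\Lambda-1|\}\le4Y^2+2|Y'|$. Therefore
$$\mathbb E_\Omega\,\mathrm h_\Omega^2\le CV\big((k^{C'}b/n)^t+k^{-\kappa}\big)=o(1),$$
provided the constant in Theorem 2 is large. Here we used $V\le n^t$ and $k^{-\kappa}\le n^{-\log k}$.

Up to $o(1)$ in total variation, $\Omega$ is thus independent of the transcript and the coins. An independent list of size at most $n/k^2$ meets $\Omega$ with probability at most $2/k$. This proves claim 2.

For claim 3, extend the protocol. Choose $k$ nodes uniformly at random, and let each broadcast the positions of the $9k$ largest entries of its estimate, in modulus. The budget becomes at most $k^3b$, and the list has size at most $9k^2\le n/k^2$. After enlarging $C$, claim 2 shows that this list meets $\Omega$ with probability $o(1)$.

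If the $9k$ positions of node $v$ miss $\Omega$, then $\|\hat x_{v,\Omega^c}\|^2\ge9\|\hat x_{v,\Omega}\|^2$. Consequently
$$\|\hat x_v-x_v\|^2\ge\min_{a\ge0}\big((\|x_v\|-a)^2+9a^2\big)=\tfrac9{10}\|x_v\|^2 .$$
Suppose claim 1 holds and claim 3 fails. Then the nodes whose positions meet $\Omega$ carry at least $4/9$ of the energy, so they form a fraction at least $4c_\alpha/9$ of the network. One of them is chosen with probability $1-o(1)$. Hence this situation has probability $o(1)$. ∎

## 8 Analysis of transmission efficiency

Table 1 summarizes Theorems 1 and 2. Factors polynomial in $k$ are omitted, so the exponents are exact when $k=n^{o(1)}$.

**Table 1.** Network size for worst-case recovery.

| $\alpha$ | Columns examined together | Nodes, given $b$ bits each | Output |
|---|---|---|---|
| $(4,\infty)$ | 1 | $n/b$ | signals |
| $(3,4]$ | 2 | $(n/b)^2$ | signals |
| $(9/4,3]$ | 3 | $(n/b)^3$ | signals |
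| $(2,9/4]$ | 4 | $(n/b)^4$ | signals |
| $(\alpha_t,\alpha_{t-1}]$, $t\ge5$ | $t$ | $(n/b)^t$ | list |

The lower bound uses only two properties of a protocol: transcripts correspond to product sets, and each node can produce at most $2^b$ of them. It therefore applies to local communication on any graph. It also applies when silence carries information, as in DJ-IST. A node that sends at most $u$ indices during $n^{O(1)}$ rounds has $b=O(u\log n)$.

Two consequences follow for $k=n^{o(1)}$. First, a scheme such as DC-OMP 1, which sends $O(k)$ indices per node, needs $n^{t-o(1)}$ nodes to handle all admissible ensembles. Second, a network of $n^{o(1)}$ nodes needs a budget of $n^{1-o(1)}$ bits per node. DJ-IST sends about $n$ indices per node while it switches off the inactive components. In a small network, no protocol with a worst-case guarantee can improve on that load by a power of $n$.

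## 9 Conclusion

We have determined, up to a factor polynomial in the sparsity, how many nodes are needed for worst-case joint sparse recovery from Gaussian measurements with small noise and $b$ bits per node. The answer is a staircase in $m/k$, whose steps come from the Marchenko–Pastur moment problem. Each step marks the point at which a signal can be hidden from one more column.

Three questions remain open. We have not optimized the power of $k$, so the bounds are informative only when $n/b$ exceeds a large power of $k$. For large budgets our protocol discloses some columns of the sensing matrices, which the privacy requirement of [1] excludes. Finally, we do not know whether other matrix ensembles can lower the thresholds.
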